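\documentclass[11pt,english,aps,pra,onecolumn,tightenlines,notitlepage,fleqn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,times}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\groupU}{\operatorname{U}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hU}{\hat{U}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\dm}{\hat{\rho}}
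\newcommand{\Emin}{E_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Global convergence in the optimization of isometric tensor networks:
A size-independent guarantee in the Riemannian formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix product states (MPS), tree tensor network states (TTNS), and the multiscale entanglement renormalization ansatz (MERA) have no barren plateaus. This property concerns the random starting point of an optimization. As pointed out in \emph{Miao and Barthel, arXiv:2402.07883}, it does not tell us where the optimization ends. We prove that Riemannian gradient descent with slowly decreasing noise takes Haar-random MPS, TTNS, and MERA to the \emph{global} variational minimum of the energy density, in a time that is \emph{independent of the system size}. A gradient-free single-gate Metropolis scheme does the same. The result holds for every finite-range Hamiltonian, at fixed bond dimension, and, for TTNS and MERA, in every spatial dimension. It needs no overparametrization and no assumption about local minima. The main obstacle is that a single tensor can change the energy by an extensive amount. We show that a bounded number of MERA layers always attains the optimal energy density to any given accuracy, whatever the other layers do, and that thermal fluctuations remove long-range sensitivity from MPS. For brickwork circuits, cost concentration, gradient vanishing, and the failure of these optimizers turn out to be equivalent on the quasi-polynomial scale.
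\end{abstract}

\maketitle

\section{Introduction}
Variational quantum algorithms minimize a cost function over the gates of a quantum circuit \cite{Cerezo2021-3}. For generic deep circuits, they encounter \emph{barren plateaus}, where typical gradients are exponentially small in the system size \cite{McClean2018}. Much work has gone into finding circuits without this problem. For local Hamiltonians, examples include shallow brickwork circuits \cite{Cerezo2021-12}, circuits of finite local depth \cite{Zhang2024}, and three families of isometric tensor networks \cite{Miao2024-109,Barthel2025}: matrix product states (MPS) \cite{Fannes1992}, tree tensor network states (TTNS) \cite{Shi2006}, and the multiscale entanglement renormalization ansatz (MERA) \cite{Vidal2008}. Such circuits are often called trainable.

Following Arrasmith \emph{et al.}\ \cite{Arrasmith2022}, Miao and Barthel \cite{Miao2024} showed in the Riemannian formulation that the variances of the cost function and of its gradient are controlled by the same single-gate variances. They also stressed that these Haar averages do not measure the importance of local minima or describe optimization trajectories. Indeed, circuit optimization is NP-hard \cite{Bittel2021}, and shallow circuits can have an abundance of poor local minima \cite{Anschuetz2022}.

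Existing global guarantees avoid such minima by assumption. They require, for example, overparametrization with respect to the accessible Hilbert space or Lie algebra \cite{You2022,Larocca2023}, a constant number of parameters \cite{Sakos2026}, or a landscape without non-global minima \cite{Capel2026}. For MPS, Zhang \emph{et al.}\ \cite{Zhang2026} proved that the distribution of local minima does not depend on the orthogonality center. They deduce benign landscapes for a single local term and, under a compatibility condition, for sums of terms. There are also special-purpose classical algorithms, based on dynamic programming for MPS \cite{Aharonov2010,Schuch2010} or on cutting the Hamiltonian into patches \cite{Bansal2009}. They do not address what happens when a randomly initialized network is optimized by local steps.

The standard remedy for local minima is noise. The general theory of simulated annealing gives convergence times that are exponential in the largest energy barrier \cite{Hajek1988,Holley1989}. More is known for lattice systems with finite-range couplings. By Holley's free-energy argument, the dynamics equilibrates on finite blocks, and the boundaries of large blocks hardly affect densities \cite{Holley1971}. This suggests residual energy densities that decay as inverse powers of $\ln t$ \cite{Huse1986}. However, the gates of a tensor network do not form a finite-range system. If an MPS or MERA copies one qubit to all sites, then a single gate can change the energy of a uniform field by an extensive amount.

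In this work, we prove that annealing nevertheless succeeds for these networks. For $n$ sites, the mean energy at time $t$ obeys
\begin{equation}\label{eq:main}
	\avg_{\mu_t}E\leq \Emin+\veps(t)\,n\quad\text{with}\quad \veps(t)\to 0.
\end{equation}
Here $\Emin$ is the global minimum over all tensors of the \emph{same} network. Neither $\veps(t)$ nor the cooling schedule depends on $n$ or on the Hamiltonian. We first extend the single-gate variances of Ref.~\cite{Miao2024} to finite temperature (Sec.~\ref{sec:single}). Two structural theorems then deal with the long-range influence of gates (Sec.~\ref{sec:influence}) and lead to Eq.~\eqref{eq:main} (Sec.~\ref{sec:total}). A converse connects the result to barren plateaus (Sec.~\ref{sec:BP}).

\section{Cost function, circuits, and Riemannian annealing}\label{sec:setup}
Consider $n=L^d$ sites on the lattice $\Lambda=\{0,\dotsc,L-1\}^d$, with distances measured in the maximum norm. A circuit with independently variable gates
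\begin{equation}
	U=(\hU_1,\dotsc,\hU_K)\in\mc{M}=\groupU(N_1)\times\dots\times\groupU(N_K),\qquad 2\leq N_i\leq N,
\end{equation}
prepares a state $|\Psi(U)\ket$ from $|0,\dotsc,0\ket$. The cost function is
\begin{equation}\label{eq:cost}
	E(U)=\sum_{x\in\Lambda}e_x(U)\quad\text{with}\quad e_x(U)=\bra\Psi(U)|\hh_x|\Psi(U)\ket\quad\text{and}\quad 0\leq\hh_x\leq\id,
\end{equation}
where $\hh_x$ acts within distance $r$ of site $x$. The Hamiltonian $\hH=\sum_x\hh_x$ is otherwise arbitrary; it may be gapless, frustrated, or disordered. We write $\Emin=E(U^*)$ for the global minimum on $\mc{M}$ and treat two classes of circuits.

\emph{Hierarchical circuits.} Each site has dimension $\chi$ and may consist of several qubits. Fix an integer $b\geq 2$ and a \emph{pattern}, i.e., an arrangement of gate positions on $\ZZ^d$ that has finite depth and range and is invariant under translations by $b\ZZ^d$. With $\Lambda_s:=b^s\ZZ^d$, layer $\tau$ is the pattern placed on the sublattice $\Lambda_{\tau-1}$. Gates that do not fit into $\Lambda$ are dropped. The layers act in the order $\tau=T,\dotsc,1$, and $L$ is a multiple of $b^T$. One gate on each cell $by+\{0,\dotsc,b-1\}^d$ gives a TTNS. For $b=2$, following these gates by disentanglers on the cells $2y+\{1,2\}^d$ gives the binary MERA. Other patterns give further MERA, including deep and Trotterized ones \cite{Kim2017,Miao2023-5}. Brickwork circuits have $T=1$.

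\emph{Sequential circuits.} The sites $1,\dotsc,n$ of a chain have dimension $q$. For $x=1,\dotsc,K=n-m$, in this order, gate $\hU_x$ acts on the sites $x,\dotsc,x+m$, where $m\geq1$. This generates exactly the open-boundary MPS with bond dimension at most $\chi=q^m$ \cite{Schoen2005}.

We call $(d,b,\chi,\text{pattern},r)$ or $(q,m,r)$ the \emph{type} of the problem. Unless stated otherwise, positive constants $C$ and $c$ and those in $\mc{O}(\cdot)$ depend only on the type. Their values may change from line to line.

Each unitary group carries the metric $\operatorname{Re}\Tr(\hat{A}^\dag\hat{B})$ with gradient $\nabla_i$ and Laplacian $\Delta_i$, and $\hg_i=\nabla_iE$ is the Riemannian gradient. The optimization starts from Haar-random gates. Given an inverse temperature $\beta(t)$, it follows one of two rules:
\begin{itemize}
	\item[(L)] \emph{Langevin dynamics} with generator $\sum_i(\Delta_i-\beta\,\hg_i\cdot\nabla_i)$. This is Riemannian gradient descent in continuous time with Brownian noise.
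	\item[(M)] \emph{Metropolis dynamics.} At unit rate, each gate is offered a Haar-random replacement. The new configuration $U'$ is accepted with probability $\min\{1,\ue^{-\beta[E(U')-E(U)]}\}$. This rule is gradient-free, and $t$ counts sweeps.
\end{itemize}
We denote the distribution of $U$ at time $t$ by $\mu_t$. Averages and variances refer to the Haar measure unless another measure is indicated.

\section{Single-gate variances at finite temperature}\label{sec:single}
For the single-gate variances $V_i:=\avg\var_{\hU_i}E$, Miao and Barthel \cite{Miao2024} proved
\begin{equation}\label{eq:MB}
	\avg\Tr(\hg_i^\dag\hg_i)=2N_iV_i\qquad\text{and}\qquad \max_iV_i\leq\var E\leq\sum_iV_i.
\end{equation}
We need a counterpart of $V_i$ for the distributions that occur during the optimization. Let $\pi\propto\ue^{-\beta E}$ be the Gibbs density. The single-gate Dirichlet forms of the two dynamics are
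\begin{equation}\label{eq:Dirichlet}
	\mc{E}_i(F)=\begin{cases}
	\avg_\pi|\nabla_iF|^2&\text{for (L)},\\[0.3em]
	\frac12\int\ud U\,\ud U_i'\,\min\{\pi(U),\pi(U')\}\,[F(U)-F(U')]^2&\text{for (M)},
	\end{cases}
\end{equation}
where $U'$ differs from $U$ only in gate $i$. We consider distributions $\mu$ with a positive density $p$ that is smooth for (L) and continuous for (M), and define
\begin{equation}\label{eq:I}
	I_i(\mu):=\mc{E}_i\big(\sqrt{p/\pi}\big),\qquad I(\mu):=\sum_iI_i(\mu),\qquad\mc{D}(\mu):=\avg_\mu\ln p\geq 0.
\end{equation}
For (L), $I_i=\frac14\avg_\mu|\beta\hg_i+\nabla_i\ln p|^2$ is the mean squared free-energy gradient for gate $i$. When $\mu$ is the Haar measure, it equals $\beta^2N_iV_i/2$.

For a set $B$ of gates, let
\begin{equation}
	G_B(U):=E(U)-\min_{\{\hU_i\}_{i\in B}}E
\end{equation}
be the energy gained by optimizing these gates jointly. The following lemma, proven in Appx.~\ref{appx:local}, bounds this collective gain by single-gate quantities. It is a quantitative form of the local-equilibrium principle of Refs.~\cite{Holley1971,Liu2024}, and we claim no novelty for the mechanism.
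\begin{lemma}[Local equilibrium]\label{lemma:local}
	Let $\beta,W\geq1$. Let $\Omega$ be an event, determined by the gates outside $B$, on which $E$ varies by at most $W$ as a function of the gates in $B$. Then, for both dynamics,
	\begin{equation}\label{eq:local}
		\avg_\mu(1_\Omega G_B)\leq\frac{4N^2|B|\ln(6\beta W)}{\beta}+\beta W^2\ue^{\beta W}\sum_{i\in B}I_i(\mu).
	\end{equation}
\end{lemma}

\section{Long-range influence of single gates}\label{sec:influence}
Lemma~\ref{lemma:local} is only useful when $W$ does not grow with $n$. In a hierarchical circuit, a gate of layer $\tau$ affects of order $b^{d\tau}$ terms. So we have no control over the upper layers, and they may get stuck. Our first theorem, proven in Appx.~\ref{appx:layers}, shows that the lower layers can compensate for this without any increase of the bond dimension.
\begin{theorem}[A bounded number of layers suffices]\label{theorem:layers}
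	For every hierarchical type and $0<\delta\leq1/2$, there is a number $T_0$ with the following property. For all $L$, $T$, and $\hH$, the gates of the layers $\tau\leq T_0$ can be chosen such that
	\begin{equation}\label{eq:layers}
		\sum_x\bar{e}_x\leq\Emin+\delta n,
	\end{equation}
	where $\bar{e}_x$ is the maximum of $e_x$ over all gates of the layers $\tau>T_0$. For TTNS and binary MERA in any dimension, $T_0=\mc{O}(\ln(1/\delta))$.
\end{theorem}
Simply truncating an optimal MERA need not work, because its lower layers may rely on what they receive from above. Instead, we rebuild the input for the causal cone of one small subcube with a bounded number of layers. We then fill the rest of the lattice with ever smaller copies of this construction, as in a Sierpi\'nski carpet.

In a sequential circuit, \emph{every} gate can affect all terms to its right. For $0\leq x\leq K$, let \emph{bond} $x$ consist of the sites $x+1,\dotsc,x+m$ just after the first $x$ gates have acted, and let $\hX_x$ be its density operator. Then
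\begin{equation}\label{eq:XY}
	\sum_{y>x+r}e_y=\Tr(\hX_x\hY_x),\qquad s_x:=\lambda_{\max}(\hY_x)-\lambda_{\min}(\hY_x).
\end{equation}
Here $\hY_x$ is obtained by evolving these terms backwards through the gates $\hU_K,\dotsc,\hU_{x+1}$ and projecting the sites beyond $x+m$ onto $|0\ket$. The \emph{sensitivity} $s_x$ can be of order $n$ for most bonds simultaneously. As proven in Appx.~\ref{appx:MPS}, this is incompatible with small free-energy gradients and a bounded entropy density.
\begin{theorem}[Thermal fluctuations remove long-range sensitivity]\label{theorem:MPS}
	For sequential circuits, both dynamics, $\beta\geq1$, and every $\mu$ with $\mc{D}(\mu)\leq\beta n$,
	\begin{equation}\label{eq:MPS}
		\avg_\mu\#\{x\,|\,s_x>\beta^2\}\leq Cn/\beta+\ue^{C\beta^2}I(\mu).
	\end{equation}
\end{theorem}

\section{Total energy and global convergence}\label{sec:total}
Let $k=d+1$ for hierarchical circuits and $k=3$ for sequential circuits. In Appx.~\ref{appx:ineq}, we combine the preceding results into one inequality.
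\begin{theorem}[Vanishing free-energy gradients imply concentration at the global minimum]\label{theorem:ineq}
	For every type, there are a constant $C_0$ and a function $\eta(\beta)\leq1$ with $\lim_{\beta\to\infty}\eta(\beta)=0$ such that, for both dynamics, all circuit sizes, all $\hH$, all $\beta\geq0$, and every $\mu$ with $\mc{D}(\mu)\leq\beta n$,
	\begin{equation}\label{eq:ineq}
		\avg_\mu E-\Emin\leq\eta(\beta)\,n+\ue^{C_0(1+\beta)^k}I(\mu).
	\end{equation}
	For large $\beta$, one can take $\eta=\mc{O}(\beta^{-1}\ln\beta)$ for MPS, and $\eta=\mc{O}(\beta^{-c})$ for TTNS and binary MERA.
\end{theorem}
Both dynamics dissipate free energy at a rate that is at least proportional to $I(\mu_t)$. As shown in Appx.~\ref{appx:main}, this gives our main result.
\begin{theorem}[Size-independent global convergence]\label{theorem:main}
	Fix a hierarchical or sequential type. Run the dynamics (L) or (M) from Haar-random gates with the schedule
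	\begin{equation}\label{eq:schedule}
		\beta(0)=0,\qquad\dot\beta=\ue^{-C_0(1+\beta)^k},
	\end{equation}
	for which $\beta(t)=\Theta\big((\ln t)^{1/k}\big)$ at large $t$. Then, for all circuit sizes, all Hamiltonians \eqref{eq:cost}, and all $t>0$,
	\begin{equation}\label{eq:convergence}
		\frac{\avg_{\mu_t}E-\Emin}{n}\leq\veps(t):=\frac{1}{\beta(t)}\int_0^{\beta(t)}\ud\beta'\,\eta(\beta')\ \xrightarrow{\ t\to\infty\ }\ 0.
	\end{equation}
	In particular, $\veps(t)=\mc{O}\big((\ln\ln t)^2/(\ln t)^{1/3}\big)$ for MPS, and $\veps(t)=\mc{O}\big((\ln t)^{-c}\big)$ for TTNS and binary MERA in any dimension.
\end{theorem}
Since $E\geq\Emin$, a single run has an energy-density error of at most $\sqrt{\veps(t)}$ with probability at least $1-\sqrt{\veps(t)}$. For a fixed target accuracy, rule (M) makes $Kt=\mc{O}(n)$ proposals on average. Its acceptance probability is $\beta$-Lipschitz in the energy difference. Estimating each difference with mean absolute error $\veps/(\beta Kt)$ therefore changes the output distribution by at most $\veps$ in total variation. So polynomially many measurement shots suffice on a quantum computer.

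The noise cannot be omitted. Take one layer of single-qubit gates and the term $\id-|00\ket\bra00|-\frac12|11\ket\bra11|$ on each of $n/2$ disjoint pairs, such that $\Emin=0$. With excitation probabilities $p_1$ and $p_2$, a pair has energy $1-(1-p_1)(1-p_2)-p_1p_2/2$. With Haar probability $1/9$, both $p_i$ exceed $2/3$. Gradient flow then increases both, and the pair energy stays at or above $1/2$. The mean energy density thus never falls below $1/36$.

\section{Barren plateaus and trainability}\label{sec:BP}
Barren plateaus are known to obstruct gradient-free as well as gradient-based methods \cite{Arrasmith2021}. For our dynamics, this takes a simple form, and for brickwork circuits it closes into an equivalence. By a brickwork circuit of depth $D$, we mean $D$ rounds of two-site gates on qudits of dimension $q$, with $L$ even. Each round covers every nearest-neighbor bond of $\Lambda$ once, in the usual $2d$ parallel steps. The following is proven in Appx.~\ref{appx:BP}.
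\begin{theorem}[Equivalence of cost concentration, gradient vanishing, and untrainability]\label{theorem:BP}
	For any circuit, both dynamics, and any schedule with $0\leq\beta\leq\beta_{\max}$ up to time $t$, the total variation distance between $\mu_t$ and the Haar measure is at most
	\begin{equation}\label{eq:TV}
		\beta_{\max}(1+t)\sum_i\sqrt{N_iV_i}.
	\end{equation}
	For brickwork circuits with fixed $d,q,r$ and depth $1\leq D\leq\operatorname{poly}n$, the following are equivalent:
	\begin{enumerate}
		\item[(i)] $\max_{\hH}\var E\geq\ue^{-\polylog n}$.
		\item[(ii)] $\max_{\hH}\sum_i\avg\Tr(\hg_i^\dag\hg_i)\geq\ue^{-\polylog n}$.
		\item[(iii)] $D\leq\polylog n$.
		\item[(iv)] For every fixed $\veps>0$, there are a schedule and a time $t$ with $\beta_{\max},t\leq\ue^{\polylog n}$ such that $\avg_{\mu_t}E\leq\Emin+\veps n$ for all $\hH$.
	\end{enumerate}
\end{theorem}

\section{Discussion}
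For MPS, TTNS, and MERA, the trainability suggested by the absence of barren plateaus \cite{Miao2024-109,Barthel2025} holds in a global sense. The landscapes may have exponentially many local minima, and the dynamics need not come close to global equilibrium. Still, at any point with excess energy density, there are many bounded groups of gates whose joint change lowers the energy. Thermal single-gate moves find these changes throughout the system in parallel. Gradient-based and gradient-free optimization obey the same bounds, so the parallel drawn in Refs.~\cite{Arrasmith2022,Miao2024} for their failure extends to their success.

Miao and Barthel observed that it pays to optimize the lowest MERA layers first, and related this to the decay of Haar variances with the layer index \cite{Miao2024}. Theorem~\ref{theorem:layers} gives a worst-case reason to concentrate on these layers. The proof in Appx.~\ref{appx:ineq} only moves gates of the lowest $T_0$ layers. Annealing these alone, with all others frozen at arbitrary values, therefore reaches the optimal energy density of the full network up to $\delta+o(1)$ as $t\to\infty$, uniformly in the size.

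The results have limits. (a) They concern the energy density, not the fidelity with the ground state, and they do not imply a quantum advantage. (b) The constants grow rapidly with the bond dimension, and the schedule \eqref{eq:schedule} is far too slow for practical use. For general patterns, $\veps(t)$ comes from a compactness argument and has no explicit rate. (c) A power law for $\veps(t)$ cannot be expected for all types. With an efficiently computable schedule, Metropolis dynamics on product states would then find ground states of three-dimensional spin glasses in randomized polynomial time, a task that is NP-hard \cite{Barahona1982}. (d) Tensors must be independently variable, and two-dimensional sequential circuits are not covered. The latter have no barren plateaus \cite{Zhang2024}, but their causal cones have unbounded width. Whether Eq.~\eqref{eq:main} holds for them is open.

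\appendix

\section{Proof of Lemma~\ref{lemma:local}}\label{appx:local}
\begin{proof}
We may assume $B\neq\emptyset$. Let $\pi_B$ and $\mu_B$ be the conditional distributions of the gates in $B$, given all other gates. Let $\mc{E}_i^B$ be the forms \eqref{eq:Dirichlet} for $\pi_B$, such that $\mc{E}_i=\avg_\pi\mc{E}_i^B$.

\textbf{(a)} Suppose that, on $\Omega$, we have a Poincar\'e inequality
\begin{equation}\label{eq:Poincare}
	\var_{\pi_B}F\leq C_{\rm P}\sum_{i\in B}\mc{E}^B_i(F)\quad\text{for all }F.
\end{equation}
Let $f=p/\pi$, and let $\theta$ be the total variation distance between $\mu_B$ and $\pi_B$. The Cauchy--Schwarz inequality gives
\begin{equation}
	\theta^2\leq1-\frac{(\avg_{\pi_B}\sqrt f)^2}{\avg_{\pi_B}f}=\frac{\var_{\pi_B}\sqrt f}{\avg_{\pi_B}f}.
\end{equation}
The denominator is the density of $\mu$ relative to $\pi$ for the gates outside $B$. Hence $\avg_\mu(1_\Omega\theta^2)\leq C_{\rm P}\sum_{i\in B}I_i$. Now let $G$ be any function that, on $\Omega$, varies by at most $W$ with the gates in $B$. Its two conditional averages differ by at most $W\theta\leq1/\beta+\beta W^2\theta^2$, so
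\begin{equation}\label{eq:transfer}
	\avg_\mu(1_\Omega G)\leq\avg_\mu(1_\Omega\avg_{\pi_B}G)+\frac1\beta+\beta W^2C_{\rm P}\sum_{i\in B}I_i.
\end{equation}

\textbf{(b)} For the Haar measure, Eq.~\eqref{eq:Poincare} holds with $C_{\rm P}=1$. For (M), this is the Efron--Stein inequality \cite{Efron1981}, i.e., the last inequality of Eq.~\eqref{eq:MB} for general functions. For (L), we use in addition that the nonzero eigenvalues of $-\Delta$ on $\groupU(N)$ are at least one. They are the Casimir values $\sum_j\lambda_j^2+\sum_{j<l}(\lambda_j-\lambda_l)$ for integers $\lambda_1\geq\dots\geq\lambda_N$.

Passing from the Haar measure to $\pi_B$ multiplies the variance by at most $\max\pi_B$ and each Dirichlet form by at least $\min\pi_B$ \cite{Holley1987}. So $C_{\rm P}=\ue^{\beta W}$ works on $\Omega$.

\textbf{(c)} Along a curve $\hU_i\ue^{\ui s\hat{A}}$ with Hermitian $\hat{A}$ and $\|\hat{A}\|\leq1$, the energy is a finite sum of oscillations with frequencies in $[-2,2]$. It stays in an interval of length $W$, so Bernstein's inequality \cite{Boas1954} gives $|\partial_sE|\leq W$. Moving one gate by $\varrho\leq1$ in operator norm thus changes $E$ by at most $2W\varrho$. By a volume comparison in $\mathbb{R}^{2N^2}$, the group $\groupU(N)$ is covered by at most $(3/\varrho)^{2N^2}$ operator-norm balls of radius $\varrho$ centered on the group. Each therefore has Haar measure at least $(\varrho/3)^{2N^2}$. Taking $\varrho=1/(2\beta W)$ around the minimizer, we find
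\begin{equation}
	Z:=\avg_{\{\hU_i\}_{i\in B}}\ue^{-\beta G_B}\geq\ue^{-|B|}(6\beta W)^{-2N^2|B|}\geq(6\beta W)^{-3N^2|B|}.
\end{equation}
Since $\pi_B=\ue^{-\beta G_B}/Z$ and $\avg_{\pi_B}\ln\pi_B\geq0$, it follows that
\begin{equation}\label{eq:thermal}
	\max\pi_B\leq(6\beta W)^{3N^2|B|}\qquad\text{and}\qquad\avg_{\pi_B}G_B\leq3N^2|B|\ln(6\beta W)/\beta.
\end{equation}
Equation~\eqref{eq:transfer} with $G=G_B$ now gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{theorem:layers}}\label{appx:layers}
\begin{proof}
We extend the circuit to $\ZZ^d$ by adding sites in state $|0\ket$ and setting all dropped gates to $\id$. Let $R\geq1$ be an integer such that the backward causal cone of a site through the pattern stays within distance $R$. Put $a:=r+R$.

\textbf{(a)} A \emph{cube of level} $s$ with index $y\in\ZZ^d$ is the set $Q=b^sy+\{0,\dotsc,b^s-1\}^d$. Its parent has level $s+1$ and index $\lfloor y/b\rfloor$, and its \emph{digit} is $y\bmod b$. The \emph{address} of $Q$ lists the digits of $Q$, of its parent, and so on. The \emph{window} of $Q$ is
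\begin{equation}
	A(Q):=b^s\big(y+\{-a,\dotsc,a\}^d\big).
\end{equation}
It consists of the sites of $\Lambda_s$ within distance $ab^s$ of $Q$. Let $\dm_Q$ be its state after the layers $\tau>s$ have acted. At that moment, all sites outside $\Lambda_s$ are still in state $|0\ket$.

The backward cone of the terms $x\in Q$ through the layers $1,\dotsc,s'$ stays within distance
\begin{equation}\label{eq:cone}
	r+R(1+b+\dots+b^{s'-1})\leq ab^{s'}
\end{equation}
of $Q$. Hence $\sum_{x\in Q}e_x=\Tr(\dm_Q\hY_Q)$, where $0\leq\hY_Q\leq|Q|\,\id$ depends only on the gates of this cone in the layers $\tau\leq s$.

The backward cone of $A(Q)$ through layer $s+1$ stays within distance $(a+R)b^s\leq ab^{s+1}$ of $Q$. Its sites in $\Lambda_{s+1}$ therefore belong to the window of the parent $Q'$, and $\dm_Q=\Phi(\dm_{Q'})$ with a channel $\Phi$ that is determined by the gates in this cone. As the pattern is periodic, the set $\mc{F}_\omega$ of possible channels depends only on the digit $\omega$ of $Q$. For a word $w=\omega_1\dots\omega_l$ of digits, let
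\begin{equation}
	\mc{S}(w):=\{\Phi_1\circ\dots\circ\Phi_l(|0\ket\bra0|)\,|\,\Phi_i\in\mc{F}_{\omega_i}\}.
\end{equation}
Identity gates map $|0\ket\bra0|$ to itself, so $\mc{S}(w)\subseteq\mc{S}(ww')$ for all words $w'$.

\textbf{(b)} Call $w$ \emph{$\zeta$-saturating} if, for all $w'$, every state in $\mc{S}(ww')$ is within trace distance $\zeta$ of the convex hull of $\mc{S}(w)$. Such a word exists for every $\zeta>0$. Otherwise, we could extend a word indefinitely, each time gaining a state at distance more than $\zeta$ from all earlier ones. This is impossible in the compact set of window states. Fix a $\delta/2$-saturating word $w$ of length $l$.

\textbf{(c)} Fix $j$ with $b^j\geq2a+2$. For a cube $P$ of level $s$, let its \emph{center} $P^\circ$ be the subcube of level $s-j$ with relative index $(a+1,\dotsc,a+1)$. Then,
\begin{equation}\label{eq:center}
	\text{the $ab^{s-j}$-neighborhood of $P^\circ$ lies in $P$ and contains no site of $\Lambda_s$.}
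\end{equation}
Put $l_*:=l+2j$. For a cube $P\subseteq\Lambda$ of level $s$ with $l_*\leq s\leq T$, let its \emph{core} $Q$ be the subcube of $P^{\circ\circ}$ that has level $s-l_*$ and an address starting with $w$.

In the optimal circuit $U^*$, the state $\dm_Q$ belongs to $\mc{S}(ww')$ for some $w'$. By saturation and linearity, there is a $\dm\in\mc{S}(w)$ with
\begin{equation}\label{eq:core}
	\Tr\big(\dm\,\hY_Q(U^*)\big)\leq\sum_{x\in Q}e_x(U^*)+\delta|Q|/2.
\end{equation}
We let $P$ \emph{assign} the following gates. In the layers $\tau\leq s-l_*$, the gates in the cone of the terms $x\in Q$ are copied from $U^*$. In the next $l$ layers, the gates in the cones of the successive windows are chosen such that they turn the state $|0\ket\bra0|$ on $A(P^{\circ\circ})$ into $\dm$ on $A(Q)$. All these gates belong to layers $\tau\leq s-2j$ and lie within distance $ab^{s-2j}$ of $P^{\circ\circ}$. By Eq.~\eqref{eq:center}, they lie in $P^\circ$, as does $A(P^{\circ\circ})$.

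\textbf{(d)} Let $J:=\lceil b^{dl_*}\ln(2/\delta)\rceil$ and $T_0:=Jl_*$. If $T\leq T_0$, we simply take $U^*$. Otherwise, declare all cubes of level $T_0$ in $\Lambda$ \emph{active}. Each active cube $P$ of level $s\geq l_*$ assigns gates as in part (c), and all its subcubes of level $s-l_*$ except the core become active. The unassigned gates in the layers $\tau\leq T_0$ are set to $\id$. The cores are disjoint and cover all but a fraction $(1-b^{-dl_*})^J\leq\delta/2$ of the lattice.

No gate is assigned twice. This is clear for disjoint active cubes. Otherwise, $P'\subsetneq P$, and $P'$ has a level $s'\leq s-l_*$ and is disjoint from the core of $P$. By Eq.~\eqref{eq:cone}, the gates assigned by $P$ in the layers $\tau\leq s'-j$ lie within distance $ab^{s'-j}$ of that core. By Eq.~\eqref{eq:center}, they do not touch $P'^\circ$. The gates assigned by $P'$ belong to these layers and lie inside $P'^\circ$.

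Next, for each active $P$ of level $s\geq l_*$, the window $A(P^{\circ\circ})$ is in state $|0\ket$ after the layers $\tau>s-2j$. Indeed, it contains no site of $\Lambda_{s-j}$, so no layer $\tau>s-j$ touches it. This includes all layers above $T_0$. In the layers $s-2j<\tau\leq s-j$, neither $P$ nor its subcubes assign gates, and we have just seen that the gates assigned by other cubes miss $P^\circ$. So only identity gates act on the window.

Consequently, the terms in each core are independent of the layers above $T_0$, and their sum is the left-hand side of Eq.~\eqref{eq:core}. Bounding the at most $\delta n/2$ other terms by one proves Eq.~\eqref{eq:layers}.

\textbf{(e)} If there is a $0$-saturating word, then $l_*$ is independent of $\delta$, and $T_0=\mc{O}(\ln(1/\delta))$. To find one, follow the backward cone of a window through successive layers. For TTNS and binary MERA it is always a box of the current sublattice, whose position modulo $b$ we can choose through the next digit. It suffices to find a word that first shrinks the cone to a small box and then allows us to prepare every pure state on this box. Whatever any continuation of the word delivers to the box is a mixture of such states.

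For TTNS, aligning the box with the cells reduces a side length $v$ to $\lceil v/b\rceil$. We reach a single site, and one further layer prepares any pure state on it.

For binary MERA, placing the lower corner of the box at odd coordinates reduces $v$ to $\lceil v/2\rceil+1$. We reach a box of $3^d$ sites. In one coordinate, and up to translations, this box is $\{1,2,3\}$ or $\{2,3,4\}$, and its inputs from the layer above sit at $\{0,2,4\}$. In the two cases, the isometries and then the disentanglers can move the inputs as
\begin{equation}
	(0,2,4)\to(1,2,4)\to(1,2,3)\qquad\text{or}\qquad(0,2,4)\to(1,3,4)\to(2,3,4).
\end{equation}
Products of these maps over the coordinates are realized by permuting sites within gates. So a layer can pass on the state of the box unchanged. It can also apply any unitary to the corner of $2^d$ sites that shares one disentangler, and the digit selects this corner. Every unitary on the box is a product of a bounded number of nearest-neighbor gates \cite{Brylinski2002}. A word that cycles through all corners sufficiently often thus prepares every pure state.
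\end{proof}

\section{Proof of Theorem~\ref{theorem:MPS}}\label{appx:MPS}
\begin{proof}
As $s_x\leq n-x$, we may assume $n>\beta^2$. All gates have dimension $N=q\chi$.

\textbf{(a)} Let $\Phi_x$ be the channel from bond $x-1$ to bond $x$ that applies $\hU_x$ and traces out site $x$. Then
\begin{equation}\label{eq:recursion}
	0\leq\hY_{x-1}-\Phi_x^\dag(\hY_x)\leq\id,
\end{equation}
because the difference represents at most the single term $y=x+r$.

We will also use that $2m$ consecutive gates can \emph{reset} the bond, i.e., realize the channel that maps every input to a prescribed state. After $m$ identity gates, the bond is in state $|0\ket$. The next $m$ gates can prepare any pure state of $2m$ sites, and in particular a purification of the prescribed state.

\textbf{(b)} We first derive a crude bound from the entropy condition alone. (In a similar spirit, Ref.~\cite{Tsipory2026} carries a property of the random initialization of neural networks through Langevin training.) For $x\geq2m$, let $\kappa_x\in[0,1]$ be $\chi$ times the smallest eigenvalue of the Choi matrix of $\Phi_x\circ\dots\circ\Phi_{x-2m+1}$, normalized to trace $\chi$. This channel is a mixture of the fully depolarizing channel, with weight $\kappa_x$, and another channel. By Eq.~\eqref{eq:recursion},
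\begin{equation}\label{eq:contraction}
	s_{x-2m}\leq(1-\kappa_x)s_x+2m.
\end{equation}

The determinant of the Choi matrix is a real-analytic function on the compact connected manifold $\groupU(N)^{2m}$. It does not vanish identically, since a reset to the maximally mixed state is possible. By Weierstrass preparation, it is locally a nonvanishing function times a monic polynomial in one coordinate. It is hence smaller than $\zeta$ on a set of Haar measure at most $C\zeta^c$. The same bound follows for $\kappa_x$, which is at least a constant times the determinant. We can thus choose $\zeta=\ue^{-C\beta^2}$ such that $\kappa_x<\zeta$ has Haar probability at most $\ue^{-\beta^2}$.

Let $Z$ count these events for the $x$ in one residue class modulo $2m$. They are independent under the Haar measure, so the Gibbs variational inequality gives
\begin{equation}
	\beta^2\avg_\mu Z\leq\mc{D}(\mu)+\ln\avg\ue^{\beta^2Z}\leq\beta n+n\ln2.
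\end{equation}
On average, therefore, $\mc{O}(n/\beta)$ bonds have $\kappa_x<\zeta$. Now put $M:=\beta/\zeta$ and $\psi(s):=\ln(1+s/M)$. By concavity and Eq.~\eqref{eq:contraction},
\begin{equation}
	\psi(s_{x-2m})-\psi(s_x)\leq\frac{2m-\kappa_xs_x}{M+s_x}\leq\frac{2m}{M}-\frac\zeta2\,1_{\{\kappa_x\geq\zeta,\ s_x>M\}}.
\end{equation}
The sum of the left-hand side over $x$ telescopes and is at least $-6m^2/M$. So the indicator equals one for at most $\mc{O}(n/(\zeta M))=\mc{O}(n/\beta)$ bonds. Altogether,
\begin{equation}\label{eq:crude}
	\avg_\mu\#\{x\,|\,s_x>M\}=\mc{O}(n/\beta)\quad\text{with}\quad M=\ue^{\mc{O}(\beta^2)}.
\end{equation}

\textbf{(c)} Fix all gates except $\hU\equiv\hU_x$, and let $\pi_x$ be the conditional Gibbs density. Let $\tY:=\id_q\otimes\hY_x-\lambda_{\min}(\hY_x)\id_N\geq0$. Choose an orthonormal eigenbasis $\{|i\ket\}$ of $\hX_{x-1}\otimes|0\ket\bra0|$ whose first $\chi$ vectors, with eigenvalues $\lambda_i$, have the new site in state $|0\ket$. With $y_i:=\bra i|\hU^\dag\tY\hU|i\ket$,
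\begin{equation}\label{eq:singleGate}
	E=\text{const}+\sum_{i\leq\chi}\lambda_iy_i+e(\hU),\qquad 0\leq e\leq2r+1,
\end{equation}
where $e$ collects the terms centered within distance $r$ of $x$. We claim that, on $\Omega_x:=\{s_x\leq M\}$, the Poincar\'e inequality \eqref{eq:Poincare} holds for $B=\{x\}$ with
\begin{equation}\label{eq:polyPoincare}
	C_{\rm P}\leq\ue^{C\beta}(\beta M)^C=\ue^{\mc{O}(\beta^2)}.
\end{equation}
For (M), we have $\pi_x(\hU)\pi_x(\hU')\leq\max\pi_x\cdot\min\{\pi_x(\hU),\pi_x(\hU')\}$. So $C_{\rm P}\leq\max\pi_x$, and Eq.~\eqref{eq:thermal} applies.

For (L), we drop $e$ at the price of a factor $\ue^{\beta(2r+1)}$ and consider the density $\nu\propto\ue^{-\phi}$ with $\phi=\beta\sum_i\lambda_iy_i$. The function $\phi$ is Lipschitz with constant $\Gamma:=2\beta M$. It is the pullback of a linear function on a unitary orbit of Hermitian matrices. Such a linear function has connected level sets \cite{Atiyah1982} and hence connected sublevel sets. As the stabilizer of a Hermitian matrix is connected, $\phi$ has connected sublevel sets too.

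We now use a path argument as in Ref.~\cite{Holley1989}. Cover $\groupU(N)$ by at most $(C\Gamma)^{N^2}$ geodesic balls of radius $1/\Gamma$. Given $\hU$ and $\hU'$, there is a chain of distinct overlapping balls from one to the other, all of which meet the set $\{\phi\leq\max(\phi(\hU),\phi(\hU'))\}$. This yields a path of length at most $\ell_0=(C\Gamma)^{N^2}$ within distance $2/\Gamma$ of that set. Translate the path by a Haar-random $\hat{W}$ from the ball of radius $1/\Gamma$ around $\id$, which has measure $v_0\geq(C\Gamma)^{-N^2}$. On all translates, $\nu\geq\ue^{-3}\min\{\nu(\hU),\nu(\hU')\}$. The Cauchy--Schwarz inequality along the path gives
\begin{equation}
	\avg_{\hat{W}}\big[F(\hat{W}\hU)-F(\hat{W}\hU')\big]^2\leq\frac{\ue^3\ell_0^2}{v_0\min\{\nu(\hU),\nu(\hU')\}}\avg_\nu|\nabla F|^2.
\end{equation}
Multiply by $\frac12\nu(\hU)\nu(\hU')$ and integrate. By Haar invariance and $\nu(\hat{W}\hU)\leq\ue\,\nu(\hU)$, the left-hand side becomes at least $\ue^{-2}\var_\nu F$. The right-hand side becomes at most $\ue^3\ell_0^2v_0^{-1}\avg_\nu|\nabla F|^2$. This proves Eq.~\eqref{eq:polyPoincare}.

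\textbf{(d)} Let $S_x:=\Tr\hY_x-\chi\lambda_{\min}(\hY_x)$, such that $s_x\leq S_x\leq\chi s_x$. The key step is that a gate in equilibrium contracts $S_x$, however large it is:
\begin{equation}\label{eq:drift}
	\avg_{\pi_x}S_{x-1}\leq(1-\gamma^2/2)S_x+C\beta\quad\text{with}\quad\gamma:=\frac{q-1}{N-1}.
\end{equation}
By Eq.~\eqref{eq:recursion}, $S_{x-1}\leq\sum_{i\leq\chi}y_i+\chi$. Also, $\sum_{i\leq N}y_i=\Tr\tY=qS_x$. Write $\bar{y}_i:=\avg_{\pi_x}y_i$.

For $i\leq\chi<j$, let $\hU'$ be $\hU$ with the columns $i$ and $j$ exchanged. This exchange preserves the Haar measure and flips the sign of $z:=y_i-y_j$. It changes the state vector of the chain by $\sqrt{2\lambda_i}$ in norm. So $E(\hU)-E(\hU')=\lambda_iz+\xi$ with $|\xi|\leq C_1\sqrt{\lambda_i}$ and $C_1=3(2r+1)$. Symmetrizing over the exchange,
\begin{equation}
	\bar{y}_i-\bar{y}_j=-\avg_{\pi_x}\Big[z\tanh\frac{\beta(\lambda_iz+\xi)}{2}\Big]\leq\frac\beta2\max_{z\in\mathbb{R}}\big(C_1\sqrt{\lambda_i}\,|z|-\lambda_iz^2\big)\leq\frac{C_1^2\beta}{8}.
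\end{equation}
Let $\bar{y}_*$ be the smallest of $\bar{y}_1,\dotsc,\bar{y}_\chi$. The other $N-1$ numbers $\bar y_i$ sum to $qS_x-\bar{y}_*$. Up to $\mc{O}(\beta)$, the $\chi-1$ of them with $i\leq\chi$ are no larger than the remaining ones. Hence,
\begin{equation}\label{eq:share}
	\sum_{i\leq\chi}\bar{y}_i\leq\bar{y}_*+\frac{\chi-1}{N-1}(qS_x-\bar{y}_*)+\mc{O}(\beta)=(1-\gamma)S_x+\chi\gamma\,\bar{y}_*+\mc{O}(\beta).
\end{equation}
The minimum of $\sum_i\lambda_iy_i$ over $\hU$ is at most the mean of the $\chi$ smallest eigenvalues of $\tY$. One of these is zero, so the mean is at most $\frac{\chi-1}{\chi}\frac{qS_x}{N-1}=(1-\gamma)S_x/\chi$. Equations~\eqref{eq:singleGate} and \eqref{eq:thermal}, with $W=s_x+2r+1$, then give
\begin{equation}
	\bar{y}_*\leq\sum_i\lambda_i\bar{y}_i\leq(1-\gamma)S_x/\chi+\mc{O}\big(\ln(2+S_x)\big).
\end{equation}
So the sum \eqref{eq:share} is at most $(1-\gamma^2)S_x+\mc{O}(\beta+\ln(2+S_x))$, which implies Eq.~\eqref{eq:drift}.

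\textbf{(e)} Let $G_x:=(S_{x-1}-S_x)/(\beta^2+S_x)\in[-1,\chi]$. For every $U$,
\begin{equation}\label{eq:telescope}
	\sum_{x=1}^KG_x\geq\sum_{x=1}^K\ln\frac{\beta^2+S_{x-1}}{\beta^2+S_x}\geq-\frac{\chi m}{\beta^2}.
\end{equation}
As $S_x$ does not depend on $\hU_x$, Eq.~\eqref{eq:drift} gives $\avg_{\pi_x}G_x\leq C/\beta-\frac{\gamma^2}{4}1_{\{s_x>\beta^2\}}$. With Eqs.~\eqref{eq:transfer} and \eqref{eq:polyPoincare},
\begin{equation}
	\avg_\mu G_x\leq-\frac{\gamma^2}{4}\,\mu(\beta^2<s_x\leq M)+\chi\,\mu(s_x>M)+\frac C\beta+\ue^{C\beta^2}I_x.
\end{equation}
Summing over $x$ and using Eqs.~\eqref{eq:crude} and \eqref{eq:telescope} proves the theorem. The bond $x=0$ contributes at most $1\leq n/\beta$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:ineq}}\label{appx:ineq}
\begin{proof}
The inequality is trivial with $\eta=1$, so we may assume that $\beta$ exceeds a constant. Let $\ell:=\lceil\beta\rceil$.

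\textbf{(a)} For hierarchical circuits, take $\delta$, $T_0$, and the gates from Theorem~\ref{theorem:layers}, and suppose that $\varrho:=ab^{T_0}\leq\ell$. Partition $\Lambda$ into boxes $Q$ with side lengths between $\ell$ and $2\ell$, or take the single box $\Lambda$ if $L<\ell$. Let $B_Q$ be the set of gates of the layers $\tau\leq T_0$ that lie inside $Q$. Since the layers thin out geometrically, $|B_Q|\leq n_0|Q|$ with a constant $n_0$. By Eq.~\eqref{eq:cone}, $e_x$ depends on these layers only through gates within distance $\varrho$ of $x$. Lemma~\ref{lemma:local} therefore applies to $B_Q$ with $W=(4\ell)^d$ and $\Omega=\mc{M}$.

Given any $U$, replace the gates in $B_Q$ by those from Theorem~\ref{theorem:layers}. Terms farther than $\varrho$ from $Q$ do not change. Terms in $Q$ farther than $\varrho$ from $\Lambda\setminus Q$ become at most $\bar{e}_x$. There are $\mc{O}(|Q|\varrho/\ell)$ other terms. Hence $G_{B_Q}(U)\geq\sum_{x\in Q}[e_x(U)-\bar{e}_x]-\mc{O}(|Q|\varrho/\ell)$, and
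\begin{equation}
	E(U)-\Emin\leq\sum_QG_{B_Q}(U)+\big[\delta+\mc{O}(\varrho/\ell)\big]n\quad\text{for all }U\in\mc{M}.
\end{equation}
The sets $B_Q$ are disjoint. Averaging and using Lemma~\ref{lemma:local}, we obtain Eq.~\eqref{eq:ineq} with $k=d+1$ and
\begin{equation}\label{eq:eta}
	\eta(\beta)\leq\delta+\mc{O}\Big(\frac{\varrho+n_0N^2\ln\beta}{\beta}\Big).
\end{equation}
Here, $C_0$ and the implied constant depend only on $d$. Finally, let $\delta$ decrease to zero in steps, slowly enough that $\varrho\leq\sqrt\beta$. If $T_0=\mc{O}(\ln(1/\delta))$, this allows for $\delta=\mc{O}(\beta^{-c})$.

\textbf{(b)} For sequential circuits with $n\leq\beta^2$, apply Lemma~\ref{lemma:local} to the set of all gates with $W=\beta^2$. Now let $n>\beta^2$ and $\ell\geq4(m+r)$, and consider a block $B$ of gates $u+1,\dotsc,v$ with $v=u+\ell$.

Given any $U$, we change this block as follows. Its first $2m$ gates reset the bond to the state $\hX_{u+2m}(U^*)$ of the optimal circuit. The middle gates are copied from $U^*$. The last $2m$ gates reset the bond to its former state $\hX_v(U)$. Terms with $y\leq u-r$ or $y>v+r$ keep their values, and terms with $u+2m+r<y\leq v-2m-r$ attain the values $e_y(U^*)$. Thus,
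\begin{equation}
	G_B(U)\geq\sum_{u<y\leq v}[e_y(U)-e_y(U^*)]-4(m+r).
\end{equation}
The event $\Omega_B:=\{s_v\leq\beta^2\}$ is determined by the gates after $B$. On this event, $E$ varies by at most $W=\beta^2+\ell+2r$ with the gates in $B$.

Take all blocks whose end points $v$ lie in one residue class modulo $\ell$. They are disjoint and cover all but $2\ell+m=\mc{O}(n/\beta)$ sites, so
\begin{equation}
	E(U)-\Emin\leq\sum_B1_{\Omega_B}G_B(U)+\ell\,\#\{B\,|\,s_v>\beta^2\}+\mc{O}(n/\beta).
\end{equation}
Averaged over the $\ell$ residue classes, the second term is at most $\#\{x\,|\,s_x>\beta^2\}$. Lemma~\ref{lemma:local} and Theorem~\ref{theorem:MPS} now give Eq.~\eqref{eq:ineq} with $k=3$ and $\eta=\mc{O}(\beta^{-1}\ln\beta)$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:main}}\label{appx:main}
\begin{proof}
The density $p_t$ of $\mu_t$ is positive and smooth for (L), and positive and continuous for (M). Consider
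\begin{equation}
	\mc{L}(t):=\beta(t)\big(\avg_{\mu_t}E-\Emin\big)+\mc{D}(\mu_t).
\end{equation}
Both terms are nonnegative, and $\mc{L}(0)=0$. At each time, the generator is reversible with respect to the current Gibbs density $\pi$. With $f=p_t/\pi$ and the bilinear versions of the forms \eqref{eq:Dirichlet},
\begin{equation}\label{eq:dissipation}
	\dot{\mc{L}}=\dot\beta\big(\avg_{\mu_t}E-\Emin\big)-\sum_i\mc{E}_i(f,\ln f)\leq\dot\beta\big(\avg_{\mu_t}E-\Emin\big)-4I(\mu_t).
\end{equation}
The last step is an identity for (L). For (M), it follows from $(u-v)(\ln u-\ln v)\geq4(\sqrt u-\sqrt v)^2$.

First, Eq.~\eqref{eq:dissipation} gives $\dot{\mc{L}}\leq\dot\beta n$ and hence $\mc{D}(\mu_t)\leq\beta(t)n$. So Theorem~\ref{theorem:ineq} applies at all times. With the schedule \eqref{eq:schedule}, it yields $\dot{\mc{L}}\leq\dot\beta\,\eta(\beta)n$. Integrating and dividing by $\beta(t)n$ proves Eq.~\eqref{eq:convergence}. The rates follow from those for $\eta$ and from $t=\int_0^{\beta(t)}\ud\beta'\,\ue^{C_0(1+\beta')^k}$.
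\end{proof}

\section{Proof of Theorem~\ref{theorem:BP}}\label{appx:BP}
\begin{proof}
\textbf{(a)} For (L), the density obeys $\partial_tp=\Delta p+\beta\operatorname{div}(p\nabla E)$. Integration by parts and Eq.~\eqref{eq:MB} give
\begin{equation}
	\partial_t\avg(-\ln p)=-\avg\big(|\nabla\ln p|^2+\beta\,\nabla\ln p\cdot\nabla E\big)\leq\frac{\beta^2}{4}\avg|\nabla E|^2=\frac{\beta^2}{2}\sum_iN_iV_i.
\end{equation}
The quantity $\avg(-\ln p)$ is the relative entropy of the Haar measure with respect to $\mu_t$. The bound \eqref{eq:TV} follows from Pinsker's inequality.

For (M), couple the process to the one that accepts every proposal and thus stays Haar distributed. The two agree until the first rejection. A rejection occurs by time $t$ with probability at most $t\beta_{\max}\sum_i\avg|E(U')-E(U)|\leq t\beta_{\max}\sum_i\sqrt{2V_i}$, where $U'$ is $U$ with gate $i$ resampled.

\textbf{(b)} Statements (i) and (ii) are equivalent by Eq.~\eqref{eq:MB}, because $K\leq\operatorname{poly}n$.

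For (iii)$\Rightarrow$(iv), use Eq.~\eqref{eq:eta} with $T=T_0=1$, $\delta=0$, and $\varrho,n_0=\mc{O}(D)$. In this appendix, constants do not depend on $D$. Taking $\eta=1$ for $\beta\leq CD$, Eq.~\eqref{eq:convergence} gives the error $\mc{O}(D\beta^{-1}\ln^2\beta)$ at time $t=\exp\mc{O}(\beta^{d+1})$. So $\beta=\polylog n$ suffices.

For (iv)$\Rightarrow$(ii), take $\hh_x=\id-|0\ket\bra0|_x$. Then $\Emin=0$, $E\leq n$, and $\avg E\geq n/2$. Reaching $\veps=1/4$ requires the distance \eqref{eq:TV} to be at least $1/4$, which implies (ii).

\textbf{(c)} For (i)$\Rightarrow$(iii), we use the standard swap-operator expansion; cf.\ Refs.~\cite{Nahum2018,Napp2022}. Let $\hat{S}_A$ swap two copies of the sites in $A$. Averaging over a gate on a bond $\{x,y\}$ leaves $\hat{S}_A$ unchanged unless the bond has exactly one end in $A$. In that case,
\begin{equation}
	\hat{S}_A\mapsto\frac{q}{q^2+1}\big(\hat{S}_{A\cup\{x,y\}}+\hat{S}_{A\setminus\{x,y\}}\big).
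\end{equation}
The full circuit thus maps $\hat{S}_A$ to $\sum_{A'}c_{A'}\hat{S}_{A'}$ with $c_{A'}\geq0$, and the mean purity of $A$ is $\sum_{A'}c_{A'}$. Each step conserves both sums $\sum_{A'}c_{A'}q^{\pm|A'|}$. So $c_\emptyset\leq q^{-|A|}$ and $c_\Lambda\leq q^{|A|-n}$. A set other than $\emptyset$ and $\Lambda$ branches at least once per round, and each branching multiplies its total weight by $2q/(q^2+1)\leq4/5$. Let $A$ be the support of $\hh_x$. Then,
\begin{equation}
	\var e_x\leq q^{|A|}\big(\avg\Tr\dm_A^2-q^{-|A|}\big)\leq q^{|A|}\big[(4/5)^D+q^{|A|-n}\big].
\end{equation}
Hence $\var E\leq Cn^2[(4/5)^D+q^{-n}]$, and (i) implies (iii).
\end{proof}

\end{document}
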